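\documentclass{article}
\usepackage{amsfonts,amsmath,amssymb,amsthm,bm,natbib}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newcommand{\Fbar}{\overline F}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\lst}{\le_{\rm st}}
\newcommand{\SD}{\textup{(SD)}}
\newcommand{\SDs}{\textup{(SD$^\ast$)}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\allowdisplaybreaks

\begin{document}

\title{Ultra Log-Concave Claim Counts and Stochastic Dominance\\ for Compound Sums of Infinite-Mean Random Variables}
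\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For independent and identically distributed (iid) compound Poisson or compound binomial losses, diversification is known to enlarge a portfolio in the usual stochastic order. This holds along the majorization order if the nonnegative claims are inverted concave, and in comparison with a single loss if they are inverted subadditive. We prove both statements for every ultra log-concave claim count, and for a related class of dependent counts. The conditions on the claims are necessary for any family of ultra log-concave counts in which the probability of a claim can be positive and arbitrarily small. We also characterize the counts: a count is ultra log-concave if and only if either statement holds for all the numbers of outstanding claims obtained by conditioning on the number of randomly reported claims. If the count has a finite variance exceeding its mean and the claims are Pareto$(1)$, the dominance fails for every pair of strictly majorized weight vectors. This settles, in the negative, a question of Zeng, Zou, Su and Hu on compound negative binomial distributions.
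\end{abstract}

\section{Introduction}

Spreading a fixed exposure over several infinite-mean losses can raise the probability of exceeding every threshold. Two forms of this phenomenon have been studied. A random vector $(Y_1,\ldots,Y_n)$ satisfies \SD{} if
$$
  \sum_{i=1}^n \eta_i Y_i \lst \sum_{i=1}^n \theta_i Y_i \quad \text{for all } \bm\theta,\bm\eta\in\R_+^n \text{ with } \bm\theta\preceq_{\rm m}\bm\eta, \eqno{\rm (SD)}
$$
and it satisfies the weaker property \SDs{} if
$$
  \Big(\sum_{i=1}^n \theta_i\Big) Y_1 \lst \sum_{i=1}^n \theta_i Y_i \quad \text{for all } \bm\theta\in\R_+^n. \eqno{\rm (SD^\ast)}
$$
Here $\lst$ is the usual stochastic order and $\preceq_{\rm m}$ is majorization. A distribution is said to have one of these properties if all iid vectors with that marginal have it. Examples include positive stable distributions \citep{Ibr05} and infinite-mean Pareto distributions \citep{CEW25,CHWZ25}. More generally, \SD{} holds on the class $\cH$ of inverted concave distributions \citep{CHSZ26}, and \SDs{} holds on the class $\cH^\ast$ of inverted subadditive distributions \citep{ALO25}.

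The loss of an insurance line is a sum of a random number of claims, so one would like to pass from the claims to their compound sum. This is not automatic, since neither class is closed under convolution. \citet{CHSZ26} showed that compound Poisson sums satisfy \SD{} for all intensities exactly when the claim distribution is in $\cH$, with a parallel result for \SDs{} and $\cH^\ast$. \citet{LM26} extended this to L\'evy processes of bounded variation, with the dominance required at all times. \citet[Theorem 5.1]{ZZSH26} proved the two equivalences for compound binomial sums and left the negative binomial case open. These proofs rest either on infinite divisibility or on splitting the count into independent Bernoulli variables. Neither device applies to a count as simple as a Poisson variable conditioned not to exceed $2$.

The present paper replaces these special structures by a shape condition on the count. It makes four contributions.

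\begin{itemize}
\item \textbf{First, we extend the compound binomial theorem to all ultra log-concave counts} (Theorem \ref{th-ulc}). These are the counts $N$ for which $k!\,\P(N=k)$ is log-concave without internal zeros. Claims in $\cH$ yield \SD{}, and claims in $\cH^\ast$ yield \SDs{}. Both converses hold for any family of such counts in which $\P(N\ge1)$ takes arbitrarily small positive values. The main tool is a polynomial decomposition with nonnegative coefficients (Proposition \ref{pr-key}), which reduces the comparison to portfolios with one or two claims.

\item \textbf{Second, we show that ultra log-concavity is the exact condition once outstanding claims are included} (Theorem \ref{th-char}). The binomial, Poisson and negative binomial families are each closed under passing to the number of outstanding claims, given the number reported. Among all classes with this closure property, the ultra log-concave counts form the largest one for which either dominance result holds.

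\item \textbf{Third, we answer the negative binomial question} (Theorem \ref{th-over}). With Pareto$(1)$ claims, both \SD{} and \SDs{} fail for every negative binomial count, and indeed whenever $\E N<\Var(N)<\infty$. On the other hand, \SD{} holds for all counts if the square root of a claim is $\cH$-distributed (Proposition \ref{pr-all}).

\item \textbf{Finally, we allow dependent counts} (Theorem \ref{th-dep}). It suffices that $x_1!\cdots x_n!\,\P(\bm N=\bm x)$ be Schur-concave. As a by-product, we find that $\cH$-distributed losses triggered by events satisfy \SD{} if and only if the events are exchangeable. This corrects two earlier statements for $n\ge3$.
\end{itemize}

Section \ref{sect-2} collects definitions and known results. Section \ref{sect-3} develops the tools, and Section \ref{sect-4} applies them to portfolios of compound losses. Section \ref{sect-5} examines how far the assumption on the counts can be relaxed, and Section \ref{sect-6} describes what remains open. The polynomial decomposition is proved in the Appendix.

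We write $\R_+=[0,\infty)$, $\R_{++}=(0,\infty)$, $\N_0=\{0,1,2,\ldots\}$ and $[n]=\{1,\ldots,n\}$. Monotonicity is meant in the weak sense. The relation $X\lst Y$ means that $\P(X>x)\le\P(Y>x)$ for all $x\in\R$.

\section{Preliminaries and known results}
\label{sect-2}

\subsection{Definitions}

For vectors $\bm\theta,\bm\eta\in\R^n$ with equal sums, $\bm\theta\preceq_{\rm m}\bm\eta$ means that, for each $k$, the sum of the $k$ largest components of $\bm\theta$ is at most that of $\bm\eta$. In this case $\bm\theta$ can be reached from $\bm\eta$ by finitely many majorization steps, each changing only two coordinates \citep[Lemma 2.B.1]{MOA11}. If, in addition, $\bm\theta$ is not a permutation of $\bm\eta$, we write $\bm\theta\prec_{\rm m}\bm\eta$. This implies $\|\bm\theta\|<\|\bm\eta\|$ for the Euclidean norm.

A \emph{claim distribution} is a non-degenerate distribution $F$ on $\R_+$. For $Z\sim F$, put
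$$
   h_F(s)=\P(sZ>1),\quad s\in\R_+.
$$
Thus $h_F(s)=\Fbar(1/s)$ for $s>0$, where $\Fbar=1-F$, and $h_F(0)=h_F(0+)=0$.

\begin{definition}[\citealp{CHSZ26,ALO25}]
A claim distribution $F$ belongs to $\cH$ if $h_F$ is concave, and to $\cH^\ast$ if $h_F$ is subadditive.
\end{definition}

We have $\cH\subset\cH^\ast$. The Pareto$(\alpha)$ distribution, with $\Fbar(x)=x^{-\alpha}$ for $x\ge1$, is in $\cH$ when $\alpha\in(0,1]$.

A \emph{count} is an $\N_0$-valued random variable $N$. We denote its generating function by $G(s)=\E[s^N]$ and set
$$
   \pi_k=\P(N=k),\qquad J_k=k!\,\pi_k=G^{(k)}(0).
$$
The \emph{compound distribution} $C(N;F)$ is the distribution of $\sum_{k=1}^N Z_k$, where the $Z_k$ are iid with distribution $F$ and independent of $N$.

\begin{definition}[see \citealp{Lig97,Pem00}]
A count $N$ is \emph{ultra log-concave} (ULC) if its support is an interval of integers and $J_k^2\ge J_{k-1}J_{k+1}$ for all $k\ge1$.
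\end{definition}

Binomial, Poisson and hypergeometric counts are ULC. So is the Conway--Maxwell--Poisson count, $\pi_k\propto\lambda^k/(k!)^\nu$, when $\nu\ge1$. Conditioning on an interval preserves the property, so the zero-truncated and right-truncated versions of these counts are also ULC.

\begin{definition}
A vector of counts $\bm N=(N_1,\ldots,N_n)$ is \emph{balanced} if
$$
   J(\bm x)=x_1!\cdots x_n!\,\P(\bm N=\bm x)
$$
is Schur-concave on $\N_0^n$. That is, $J$ is symmetric and $J(\bm x)\le J(\bm x+\bm e_i-\bm e_j)$ whenever $x_i<x_j$, where $\bm e_i$ is the $i$th unit vector.
\end{definition}

Suppose that each of $N$ claims, independently, is still outstanding with probability $p$ and has been reported with probability $1-p$.

\begin{definition}
For $p\in(0,1)$ and $k\in\N_0$ with $\P(N\ge k)>0$, let $N_{k,p}$ have the conditional distribution of the number of outstanding claims, given that $k$ claims have been reported:
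\begin{equation}
\label{eq-out}
   \P(N_{k,p}=j)=\frac{J_{k+j}\,p^j}{j!\,G^{(k)}(p)},\quad j\in\N_0.
\end{equation}
The phrase ``for all $(k,p)$'' refers to all such pairs.
\end{definition}

The count $N_{k,p}$ has generating function $G^{(k)}(ps)/G^{(k)}(p)$. Hence all its moments are finite, and
\begin{equation}
\label{eq-disp}
   \Var(N_{k,p})-\E N_{k,p}=p^2\big(\log G^{(k)}\big)''(p).
\end{equation}
If $N$ is binomial, Poisson or negative binomial, then so is $N_{k,p}$.

\subsection{Known results on stochastic dominance}

\begin{theorem}[\citealp{CHSZ26,ALO25}]
\label{th-known}
Every $F\in\cH$ satisfies \SD{}, and every $F\in\cH^\ast$ satisfies \SDs{}.
\end{theorem}

\begin{remark}
We only need the case $n=2$. We recall the argument of \citet{CHSZ26} to make clear that an atom at zero or a positive essential infimum is allowed. In both classes $h_F$ is increasing and subadditive with $h_F(0+)=0$, so $F$ is continuous on $\R_{++}$. For $x>0$ and $\lambda\in[0,1]$,
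$$
  \P(\lambda Z_1+(1-\lambda)Z_2>x)=\Fbar(x)^2+\int_{[0,x)}\big[h_F(\tau_y(\lambda))+h_F(\tau_y(1-\lambda))\big]\dd F(y),
$$
where $\tau_y(\lambda)=\lambda/(x-y+\lambda y)$ is increasing, concave and zero at $\lambda=0$. The function $h_F\circ\tau_y$ therefore inherits concavity or subadditivity from $h_F$, which gives both assertions.
\end{remark}

The result that we extend is the following.

\begin{theorem}[{\citealp[Theorem 5.1]{ZZSH26}}]
\label{th-binom}
Fix $m\ge2$, and let $N_p\sim{\rm B}(m,p)$. Then $C(N_p;F)$ satisfies \SD{} [resp.\ \SDs{}] for all $p\in(0,1)$ if and only if $F\in\cH$ [resp.\ $F\in\cH^\ast$].
\end{theorem}

\section{Properties of claim counts and their polynomials}
\label{sect-3}

\begin{proposition}\
\label{pr-counts}
\begin{itemize}
\item[{\rm (i)}] If $N$ is ULC, then $N_{k,p}$ is ULC for all $(k,p)$.
\item[{\rm (ii)}] A vector of iid ULC counts is balanced.
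\item[{\rm (iii)}] Balanced distributions are closed under mixtures and under conditioning on the value of $N_1+\cdots+N_n$.
\item[{\rm (iv)}] A $\{0,1\}^n$-valued vector is balanced if and only if it is exchangeable.
\end{itemize}
\end{proposition}

\begin{proof}
Part (i) follows from \eqref{eq-out}. For (ii), let $k<\ell$ and $J_kJ_\ell>0$. Successive ratios of the $J_i$ decrease on the support, so $J_{k+1}/J_k\ge J_\ell/J_{\ell-1}$, that is, $J_kJ_\ell\le J_{k+1}J_{\ell-1}$. Part (iii) holds because the defining conditions are linear and only compare vectors with the same sum. For (iv), if $\bm x\in\{0,1\}^n$ and $x_i<x_j$, then $\bm x+\bm e_i-\bm e_j$ is a permutation of $\bm x$.
\end{proof}

Consider two lines whose weighted claims have distributions $a$ and $b$. Given the total number of claims, the distribution of their combined loss is a polynomial in $a$ and $b$, with convolution as the product. The next definition singles out polynomials that can be compared through $a+b$ and $ab$ alone.

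\begin{definition}
A real polynomial $\Phi$ in two variables is \emph{admissible} if there are polynomials $P$ and $Q$ in $a,b,c,d$, with nonnegative coefficients, such that
\begin{equation}
\label{eq-adm}
   \Phi(a,b)-\Phi(c,d)=(a+b-c-d)\,P+(ab-cd)\,Q.
\end{equation}
\end{definition}

Admissible polynomials form a convex cone. By telescoping, this cone contains every $(ab)^i(a+b)^j$. For positive numbers, \eqref{eq-adm} implies monotonicity in the elementary symmetric polynomials, a notion studied in, e.g., \citet{Sra15}. We need positivity of the coefficients because we substitute measures for the variables.

\begin{proposition}
\label{pr-key}
Let $m\in\N_0$, and suppose that $w_k=w_{m-k}$ for $0\le k\le m$ and $0\le w_0\le w_1\le\cdots\le w_{\lfloor m/2\rfloor}$. Then
\begin{equation}
\label{eq-Phi}
   \Phi(a,b)=\sum_{k=0}^m\binom mk w_k\,a^kb^{m-k}
\end{equation}
is admissible.
\end{proposition}

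The proof is given in the Appendix. The difficulty is that $\Phi$ need not have nonnegative coefficients as a polynomial in $a+b$ and $ab$. For instance, $\bm w=(0,1,1,1,0)$ gives $4ab(a+b)^2-2(ab)^2$.

For finite measures on $\R$ with equal mass, write $\mu\lst\nu$ if $\mu((x,\infty))\le\nu((x,\infty))$ for all $x$. Products of measures are convolutions, and the empty product is the unit mass at zero.

\begin{proposition}
\label{pr-transfer}
Let $a,b,c,d$ be probability measures on $\R$ with $c+d\lst a+b$ and $cd\lst ab$. If $\Phi$ is admissible and has nonnegative coefficients, then $\Phi(c,d)\lst\Phi(a,b)$.
\end{proposition}

\begin{proof}
Identity \eqref{eq-adm} holds in the commutative algebra of finite signed measures, and there $P$ and $Q$ become nonnegative measures. If $\rho$ is $a+b-c-d$ or $ab-cd$, and $\nu$ is a finite nonnegative measure, then
$$
   (\rho\,\nu)((x,\infty))=\int\rho((x-y,\infty))\,\nu(\mathrm{d}y)\ge0,\quad x\in\R.
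$$
Apply this to both terms on the right of \eqref{eq-adm}.
\end{proof}

\section{Stochastic dominance between portfolios of compound losses}
\label{sect-4}

\subsection{Balanced claim counts}

\begin{theorem}
\label{th-dep}
Let $\bm N$ be balanced, and let $Y_i=\sum_{k=1}^{N_i}Z_{ik}$ for $i\in[n]$, where all $Z_{ik}$ are iid with distribution $F$ and independent of $\bm N$.
\begin{itemize}
\item[{\rm (i)}] If $F\in\cH$, then $(Y_1,\ldots,Y_n)$ satisfies \SD{}.
\item[{\rm (ii)}] If $F\in\cH^\ast$, then $(Y_1,\ldots,Y_n)$ satisfies \SDs{}.
\end{itemize}
\end{theorem}

\begin{proof}
First, suppose that $\bm\theta,\bm\eta\in\R_+^n$ agree outside two coordinates, which by symmetry we take to be the first two. In case (i), assume $(\theta_1,\theta_2)\preceq_{\rm m}(\eta_1,\eta_2)$. In case (ii), assume $(\eta_1,\eta_2)=(\theta_1+\theta_2,0)$. We claim that
\begin{equation}
\label{eq-step}
   \sum_{i=1}^n\eta_iY_i\lst\sum_{i=1}^n\theta_iY_i.
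\end{equation}

Let $a,b,c,d$ be the distributions of $\theta_1Z$, $\theta_2Z$, $\eta_1Z$, $\eta_2Z$, where $Z\sim F$. Concavity in case (i), or subadditivity in case (ii), gives
$$
   h_F(\eta_1/x)+h_F(\eta_2/x)\le h_F(\theta_1/x)+h_F(\theta_2/x),\quad x>0.
$$
This compares the tails of $c+d$ and $a+b$ at $x>0$. The comparison extends to $x=0$ by right-continuity and is trivial for $x<0$. Thus $c+d\lst a+b$. Also, $cd\lst ab$ by Theorem \ref{th-known}.

Condition on an event $\{N_1+N_2=m,\ N_3=x_3,\ldots,N_n=x_n\}$ of positive probability. The conditional probability of $\{N_1=k\}$ is $\binom mk w_k$, where $w_k$ is a constant multiple of $J(k,m-k,x_3,\ldots,x_n)$. Since $\bm N$ is balanced, these weights satisfy the assumptions of Proposition \ref{pr-key}. With $\Phi$ as in \eqref{eq-Phi}, the conditional distributions of $\eta_1Y_1+\eta_2Y_2$ and $\theta_1Y_1+\theta_2Y_2$ are $\Phi(c,d)$ and $\Phi(a,b)$. They are ordered by Proposition \ref{pr-transfer}. The sum $\sum_{i\ge3}\theta_iY_i$ is conditionally independent of $(Y_1,Y_2)$, so adding it preserves the order. Averaging over the conditioning events proves \eqref{eq-step}.

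Part (i) follows because majorization is generated by two-coordinate steps. For part (ii), apply \eqref{eq-step} to consecutive members of the chain
$$
   (\theta_1,\ldots,\theta_{k-1},\ \theta_k+\cdots+\theta_n,\ 0,\ldots,0),\quad k=1,\ldots,n.
$$
Its first member is $(\sum_i\theta_i,0,\ldots,0)$ and its last is $\bm\theta$.
\end{proof}

By Proposition \ref{pr-counts}, the theorem covers counts that are iid and ULC given a common random factor. It also covers iid ULC counts conditioned on their sum, such as symmetric multivariate hypergeometric counts. Thus the correlation between lines may have either sign.

\subsection{Ultra log-concave claim counts}

\begin{theorem}
\label{th-ulc}
Let $F$ be a claim distribution and $\mathcal N$ a family of ULC counts.
\begin{itemize}
\item[{\rm (i)}] If $F\in\cH$, then $C(N;F)$ satisfies \SD{} for all $N\in\mathcal N$.
\item[{\rm (ii)}] If $F\in\cH^\ast$, then $C(N;F)$ satisfies \SDs{} for all $N\in\mathcal N$.
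\end{itemize}
If $\mathcal N$ contains a sequence along which $0<\P(N\ge1)\to0$, then the converses of {\rm (i)} and {\rm (ii)} also hold.
\end{theorem}

\begin{proof}
\emph{Sufficiency.} Combine Proposition \ref{pr-counts}(ii) with Theorem \ref{th-dep}.

\emph{Necessity.} We use the rare-claim limit of \citet{CHSZ26} and \citet{ZZSH26}. Along the given sequence, eventually $0<\pi_0<1$, and then $\pi_1>0$ because the support is an interval. Put $\lambda=\pi_1/\pi_0$, so that $\lambda\to0$. Ultra log-concavity gives $\pi_k\le\pi_0\lambda^k/k!$, and hence $\P(N_1+N_2\ge2)=O(\lambda^2)$ for independent copies of $N$. For iid $Y_1,Y_2\sim C(N;F)$ and $s,t\in\R_+$, it follows that
$$
   \frac1\lambda\,\P(sY_1+tY_2>1)=\pi_0^2\,[h_F(s)+h_F(t)]+O(\lambda)\longrightarrow h_F(s)+h_F(t).
$$
Therefore \SDs{} implies $h_F(s+t)\le h_F(s)+h_F(t)$, so $F\in\cH^\ast$. Likewise, \SD{} implies $h_F(s)+h_F(t)\le2h_F((s+t)/2)$. A monotone midpoint concave function is concave, so in this case $F\in\cH$.
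\end{proof}

Theorem \ref{th-binom} and its Poisson counterpart are the cases in which $\mathcal N$ is a binomial or the Poisson family. The full equivalences now also hold, for example, for Poisson counts conditioned on $\{N\le m\}$ with $m\ge1$ fixed, and for Conway--Maxwell--Poisson counts with $\nu\ge1$ fixed.

\subsection{Losses triggered by events}

\begin{corollary}
\label{co-events}
Let $Z_1,\ldots,Z_n$ be iid with distribution $F\in\cH$, and let $\bm I$ be a $\{0,1\}^n$-valued vector independent of them. Then $(I_1Z_1,\ldots,I_nZ_n)$ satisfies \SD{} if and only if $\bm I$ is exchangeable.
\end{corollary}

\begin{proof}
Sufficiency follows from Theorem \ref{th-dep} and Proposition \ref{pr-counts}(iv). For necessity, put $q=\Fbar(0)>0$. Permutations of a vector majorize each other, so \SD{} forces
$$
  \P\Big(\sum_{i\in S}I_iZ_i=0\Big)=\E\prod_{i\in S}(1-qI_i)=\sum_{T\subseteq S}(-q)^{|T|}\,\E\prod_{i\in T}I_i
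$$
to depend on $S\subseteq[n]$ only through $|S|$. By induction on $|S|$, the same is true of $\E\prod_{i\in S}I_i$. Inclusion--exclusion then gives exchangeability.
\end{proof}

\begin{remark}
Theorem 4.1 of \citet{ZZSH26} and, for Pareto claims, Theorem 2 of \citet{CHWZ25} assert \SD{} whenever the $I_i$ have equal means. This is correct for $n=2$, the only case used in the proof of Theorem \ref{th-binom}(SD), but not for $n\ge3$. For example, let $I_1=I_2=1-I_3\sim{\rm B}(1,1/2)$ and take Pareto$(1)$ claims. The portfolio with weights $(1,0,1)$ is always positive, while the one with weights $(1,1,0)$ vanishes with probability $1/2$. Exchangeability plays a similar role for multivariate stable processes in \citet{LM26}.
\end{remark}

\section{Compound distributions with general claim counts}
\label{sect-5}

\subsection{Overdispersed counts}

\begin{theorem}
\label{th-over}
Let $\E N<\Var(N)<\infty$, and let $Y_1,\ldots,Y_n$ be iid with distribution $C(N;F)$, where $F$ is Pareto$(1)$. Then
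$$
   \sum_{i=1}^n\eta_iY_i\not\lst\sum_{i=1}^n\theta_iY_i\quad\text{for all }\bm\theta,\bm\eta\in\R_+^n\text{ with }\bm\theta\prec_{\rm m}\bm\eta.
$$
\end{theorem}

\begin{proof}
Normalize the weights to have sum one. Put $\mu=\E N$ and $\delta=\Var(N)-\mu>0$. As $y\downarrow0$,
$$
   \log G(1-y)=-\mu y+\tfrac12\delta y^2+o(y^2).
$$
For $Z\sim F$ and $t\downarrow0$, with $\gamma$ denoting Euler's constant,
$$
   \psi(t):=1-\E e^{-tZ}=1-e^{-t}+t\int_t^\infty\frac{e^{-x}}{x}\dd x=t\log\frac1t+(1-\gamma)t+O(t^2).
$$
The Laplace transform of $\sum_i\theta_iY_i$ is $L_{\bm\theta}(t)=\prod_iG(1-\psi(\theta_it))$. Writing $H(\bm\theta)=-\sum_i\theta_i\log\theta_i$ with $0\log0=0$, we obtain
$$
   \log L_{\bm\theta}(t)=-\mu t\Big[\log\frac1t+1-\gamma+H(\bm\theta)\Big]+\frac\delta2\|\bm\theta\|^2\,t^2\log^2t+o(t^2\log^2t).
$$
In particular, $L_{\bm\theta}(t)=1+O(t|\log t|)$ and $\log L_{\bm\eta}(t)-\log L_{\bm\theta}(t)=O(t)$. Hence $L_{\bm\eta}-L_{\bm\theta}$ differs from $\log L_{\bm\eta}-\log L_{\bm\theta}$ by $O(t^2|\log t|)$, and
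$$
   D(t):=\frac{L_{\bm\eta}(t)-L_{\bm\theta}(t)}{t}
   =\mu[H(\bm\theta)-H(\bm\eta)]+\frac\delta2\big(\|\bm\eta\|^2-\|\bm\theta\|^2\big)\,t\log^2t+o(t\log^2t).
$$
Since $\|\bm\eta\|>\|\bm\theta\|$, we have $D(t)>D(0+)$ for all small $t>0$. On the other hand,
$$
   D(t)=\int_0^\infty e^{-tx}\Big[\P\Big(\sum_i\theta_iY_i>x\Big)-\P\Big(\sum_i\eta_iY_i>x\Big)\Big]\dd x.
$$
If the dominance held, the bracket would be nonnegative and $D$ would be decreasing. This is a contradiction.
\end{proof}

A negative binomial count has a finite variance larger than its mean, and Pareto$(1)$ belongs to $\cH\subset\cH^\ast$. Taking $\bm\theta=(1/2,1/2)$ and $\bm\eta=(1,0)$, we see that neither part of Theorem \ref{th-binom} extends to negative binomial counts. The failure occurs at each fixed value of the two parameters, whereas the criterion of \citet{LM26} concerns all shape parameters at once.

Independence of the counts matters here. Conditionally iid Poisson counts with one common gamma intensity also have negative binomial marginals, and they are balanced.

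\subsection{A characterization of ultra log-concavity}

\begin{theorem}
\label{th-char}
For any count $N$, the following are equivalent.
\begin{itemize}
\item[{\rm (i)}] $N$ is ULC.
\item[{\rm (ii)}] $C(N_{k,p};F)$ satisfies \SD{} for all $F\in\cH$ and all $(k,p)$.
\item[{\rm (iii)}] $C(N_{k,p};F)$ satisfies \SDs{} for all $F\in\cH^\ast$ and all $(k,p)$.
\item[{\rm (iv)}] For all $(k,p)$, we have $Y_1\lst(Y_1+Y_2)/2$, where $Y_1,Y_2$ are iid with distribution $C(N_{k,p};F)$ and $F$ is Pareto$(1)$.
\end{itemize}
\end{theorem}

\begin{proof}
By Proposition \ref{pr-counts}(i) and Theorem \ref{th-ulc}, (i) implies (ii) and (iii). Each of these implies (iv).

Assume (iv), and fix $k$ with $\P(N\ge k)>0$. Theorem \ref{th-over} gives $\Var(N_{k,p})\le\E N_{k,p}$ for every $p\in(0,1)$. By \eqref{eq-disp}, the function $g=G^{(k)}$ is log-concave on $(0,1)$, that is, $g(p)g''(p)\le g'(p)^2$. Letting $p\downarrow0$ yields $J_kJ_{k+2}\le J_{k+1}^2$. This inequality is trivial if $\P(N\ge k)=0$.

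It remains to exclude gaps in the support. Suppose that $J_k>0$ and $J_{k+1}=0$. Then $g'/g$ is nonnegative and decreasing on $(0,1)$, with limit zero at the origin. Hence $g$ is constant and $J_\ell=0$ for all $\ell>k$. This proves (i).
\end{proof}

Consequently, let a class of counts be closed under $N\mapsto N_{k,p}$, and suppose that statement (i) or (ii) of Theorem \ref{th-ulc} is true for it. Then all its members are ULC.

For a single count, without conditioning, part of the conclusion survives. No moment assumption is needed. Say that $N$ \emph{preserves} \SD{} if $C(N;F)$ satisfies \SD{} for all $F\in\cH$.

\begin{proposition}
\label{pr-single}
If $N$ preserves \SD{}, then $G$ is log-concave on $(0,1)$. In particular, $\pi_1^2\ge2\pi_0\pi_2$.
\end{proposition}

\begin{proof}
Fix $p\in(0,1)$ and $x\ge0$, and choose $M>3x$. Let $F_0$ be Pareto$(1)$ and put $F=pF_0+(1-p)F_0(\cdot/M)$, which belongs to $\cH$. Take iid $Y_1,Y_2\sim C(N;F)$ and iid $Y_1',Y_2'\sim C(N_{0,p};F_0)$. If $s,t\ge1/3$, a single claim from the second mixture component makes $sY_1+tY_2$ exceed $x$. Therefore
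$$
   \P(sY_1+tY_2\le x)=G(p)^2\,\P(sY_1'+tY_2'\le x).
$$
Since $x$ is arbitrary, \SD{} gives $(Y_1'+2Y_2')/3\lst(Y_1'+Y_2')/2$. By Theorem \ref{th-over} and \eqref{eq-disp}, $G(p)G''(p)\le G'(p)^2$. The last assertion follows on letting $p\downarrow0$.
\end{proof}

\begin{corollary}\
\label{co-families}
\begin{itemize}
\item[{\rm (i)}] A mixed Poisson count preserves \SD{} if and only if its mixing distribution is degenerate.
\item[{\rm (ii)}] A Conway--Maxwell--Poisson count with $\lambda,\nu>0$ preserves \SD{} if and only if $\nu\ge1$.
\item[{\rm (iii)}] A count with values in $\{0,1,2\}$ preserves \SD{} if and only if $\pi_1^2\ge2\pi_0\pi_2$.
\end{itemize}
\end{corollary}

\begin{proof}
Each stated condition makes the count ULC, so Theorem \ref{th-ulc} gives sufficiency. Necessity follows from Proposition \ref{pr-single}. In (i), $\log G(s)=\log\E e^{\Lambda(s-1)}$ is strictly convex unless the mixing variable $\Lambda$ is constant. In (ii), $2\pi_0\pi_2/\pi_1^2=2^{1-\nu}$.
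\end{proof}

\subsection{Claims for which the count is irrelevant}

The restriction on the count disappears for heavier claims. The condition in part (ii) below appears in \citet{Shn26}, who uses it for a different risk-sharing problem and notes that it implies inverted concavity.

\begin{proposition}
\label{pr-all}
Let $F$ be a claim distribution and $Z\sim F$.
\begin{itemize}
\item[{\rm (i)}] $C(N;F)$ satisfies \SD{} for every count $N$ if and only if $F^{\ast k}\in\cH$ for all $k\ge1$.
\item[{\rm (ii)}] These conditions hold if $\sqrt Z$ is $\cH$-distributed, in particular if $F$ is Pareto$(\alpha)$ with $\alpha\le1/2$.
\end{itemize}
\end{proposition}

\begin{proof}
(i) If all convolution powers lie in $\cH$, then $\sum_{k\ge1}\pi_kh_{F^{\ast k}}$ is concave. So $C(N;F)$ is either in $\cH$ or concentrated at zero, and it satisfies \SD{}. Conversely, $C(kI;F)=C(I;F^{\ast k})$ for a Bernoulli variable $I$. The converse part of Theorem \ref{th-ulc}, applied to the Bernoulli family, gives $F^{\ast k}\in\cH$.

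(ii) Let $\mathcal K$ be the class of distributions of nonnegative $X$ for which $\phi(s)=\P(X>s^{-2})$ is concave on $\R_{++}$. By assumption, $F\in\mathcal K$. Since $s\mapsto\phi(\sqrt s)$ is then concave as well, it suffices to show that $\mathcal K$ is closed under convolution.

As in Khinchine's representation of decreasing densities, $\phi(s)=\int\min(s/t,1)\,\nu(\mathrm dt)$, where $\nu(\mathrm dt)=-t\dd\phi'_+(t)$ has mass at most one. Hence each member of $\mathcal K$ is the distribution of $RV$, where $V$ is Pareto$(1/2)$ and $R\ge0$ is independent of $V$. Because $\mathcal K$ is closed under mixtures, we need only consider $r_1V_1+r_2V_2$ for independent copies of $V$ and constants $r_1,r_2>0$. For $x\ge r_1+r_2$,
\begin{align*}
  \P(r_1V_1+r_2V_2>x)&=\sqrt{\frac{r_2}{x-r_1}}+\frac{\sqrt{r_1r_2}}2\int_{r_2}^{x-r_1}\frac{\mathrm dy}{y^{3/2}\sqrt{x-y}}\\
  &=\frac{\sqrt{r_1(x-r_2)}+\sqrt{r_2(x-r_1)}}{x}.
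\end{align*}
For $r_1=r_2$, this is the formula of \citet{EMS02}. Thus the sum has
$$
   \phi(s)=\sqrt{r_1}\,s\sqrt{1-r_2s^2}+\sqrt{r_2}\,s\sqrt{1-r_1s^2},\quad 0<s\le s_0:=(r_1+r_2)^{-1/2}.
$$
The derivative of $s\sqrt{1-rs^2}$ is $2\sqrt{1-rs^2}-1/\sqrt{1-rs^2}$, which is decreasing. So the increasing function $\phi$ is concave on $(0,s_0]$ and equals $1$ on $[s_0,\infty)$. It is therefore concave on $\R_{++}$.
\end{proof}

\section{Discussions}
\label{sect-6}

For a single count, Theorem \ref{th-ulc} and Proposition \ref{pr-single} give
$$
   N\text{ is ULC}\ \Longrightarrow\ N\text{ preserves (SD)}\ \Longrightarrow\ G\text{ is log-concave on }(0,1).
$$
The three conditions coincide in the families of Corollary \ref{co-families}. In general the first implication is strict, so the outstanding counts in Theorem \ref{th-char} cannot be replaced by $N$ alone.

\begin{example}
Let $N$ be uniform on $\{1,2,3\}$. It is not ULC, since $J_1:J_2:J_3=1:2:6$. With $\Phi(a,b)=ab(a^2+ab+b^2)$, we have
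$$
   9\,G(a)G(b)=ab+ab(a+b)+\Phi(a,b)+(ab)^2(a+b)+(ab)^3
$$
and
\begin{align*}
   2[\Phi(a,b)-\Phi(c,d)]&=(a+b-c-d)(a+b+c+d)(ab+cd)\\
   &\quad+(ab-cd)(a^2+b^2+c^2+d^2).
\end{align*}
Hence $G(a)G(b)$ is admissible. In the notation of the proof of Theorem \ref{th-dep}, it is the distribution of $\theta_1Y_1+\theta_2Y_2$ for iid $Y_i\sim C(N;F)$. Proposition \ref{pr-transfer} and independence then give \eqref{eq-step}. Thus $C(N;F)$ satisfies \SD{} for $F\in\cH$ and \SDs{} for $F\in\cH^\ast$.
\end{example}

We do not have an explicit description of all individual counts that preserve \SD{}. Nor do we know whether they are the same as the counts for which \SDs{} holds with all claims in $\cH^\ast$. Another open problem is to determine the indices $\alpha$ for which Pareto$(\alpha)$ claims yield \SD{} with every count. By Proposition \ref{pr-all} and Theorem \ref{th-over}, this set contains $(0,1/2]$ and does not contain $1$.

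\appendix
\section{Appendix: Proof of Proposition \ref{pr-key}}

For integers $0\le j<m/2$, define the truncated binomial sum
$$
   T_j(a,b)=\sum_{k=j}^{m-j}\binom mk a^kb^{m-k}.
$$
We first show that it is admissible after its two extreme coefficients are suitably enlarged.

\begin{lemma}
\label{le-Psi}
For each integer $j$ with $0\le j<m/2$, there is $\kappa\ge0$ such that
$$
   \Psi_j(a,b)=T_j(a,b)+\kappa\,(a^jb^{m-j}+a^{m-j}b^j)
$$
is admissible.
\end{lemma}

\begin{proof}
For $j=0$, take $\kappa=0$. Let $j\ge1$, and put
$$
   r=m-2j\ge1,\qquad u=ab,\qquad v=cd,\qquad \Delta=a+b-c-d.
$$
The polynomial $W=\sum_{i=0}^{m-1}(a+b)^i(c+d)^{m-1-i}$ has nonnegative coefficients and satisfies
\begin{equation}
\label{eq-DW}
   (a+b)^m-(c+d)^m=\Delta\,W.
\end{equation}

\emph{Step 1: truncating \eqref{eq-DW}.} For $k\in\mathbb Z$, let $x_k=a^k$ if $k\ge0$ and $x_k=b^{-k}$ if $k<0$. Define $y_\ell$ from $c,d$ in the same way. Every monomial in $a,b,c,d$ can be written uniquely as $x_ky_\ell u^sv^t$ with $s,t\in\N_0$. Call $s+t$ its \emph{level}. For a polynomial $R$, let $R_i$ and $R_{\ge i}$ be the sums of its terms of level $i$ and of level at least $i$.

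Multiplication by one variable either preserves the level or raises it by one. Taking the terms of level at least $j$ in \eqref{eq-DW} therefore gives
\begin{equation}
\label{eq-trunc}
   T_j(a,b)-T_j(c,d)=\Delta\,W_{\ge j}+(\Delta\,W_{j-1})_j.
\end{equation}

\emph{Step 2: computing the last term.} Introduce the formal power series
$$
   A_k(z)=\sum_{s\ge0}\binom{|k|+2s}{s}z^s,\qquad B(z)=\sum_{s\ge0}\frac1{s+1}\binom{2s}{s}z^{s+1}.
$$
The classical Catalan identity $A_k(z)=(B(z)/z)^{|k|}/\sqrt{1-4z}$ \citep[Section 5.4]{GKP94} yields
\begin{equation}
\label{eq-cat}
   zA_{|k|+1}(z)=B(z)A_k(z).
\end{equation}
The polynomial $W$ is the part of degree $m-1$, in $a,b,c,d$, of
$$
   \frac1{(1-a-b)(1-c-d)}=\sum_{k,\ell\in\mathbb Z}x_ky_\ell\,A_k(u)A_\ell(v).
$$
Multiplying $x_{k'}$ by $a$ raises the level exactly when $k'<0$, and then gives $ux_{k'+1}$. Multiplying it by $b$ raises the level exactly when $k'>0$, and then gives $ux_{k'-1}$. So $ux_k$ arises in one way if $k\ne0$ and in two ways if $k=0$, always from $|k'|=|k|+1$. The same holds for $vy_\ell$.

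By degree, $(\Delta\,W_{j-1})_j$ involves only those $x_ky_\ell$ with $|k|+|\ell|=r$. The coefficient of such an $x_ky_\ell$ is the part of degree $j$, in $u,v$, of
$$
   (1+\mathbf 1_{\{k=0\}})\,uA_{|k|+1}(u)A_\ell(v)-(1+\mathbf 1_{\{\ell=0\}})\,vA_k(u)A_{|\ell|+1}(v).
$$
By \eqref{eq-cat}, this series equals
\begin{equation}
\label{eq-coef}
   A_k(u)A_\ell(v)\big[B(u)-B(v)\big]+\mathbf 1_{\{k=0\}}A_r(v)A_0(u)B(u)-\mathbf 1_{\{\ell=0\}}A_r(u)A_0(v)B(v).
\end{equation}

\emph{Step 3: extracting the factor $u-v$.} Call a polynomial \emph{good} if it is $u-v$ times a polynomial with nonnegative coefficients. Each $u^i-v^i$ is good, and the series $A_k$ and $B$ have nonnegative coefficients. Hence the degree-$j$ part of the first term in \eqref{eq-coef} is good.

Let $K(u,v)$ be the degree-$j$ part of $A_r(u)A_0(v)B(v)$. It has nonnegative coefficients, and we set $\kappa=K(1,1)$. If $s+t=j$, then both $u^j-u^sv^t$ and $u^sv^t-v^j$ are good. Therefore $\kappa u^j-K(u,v)$ and $K(v,u)-\kappa v^j$ are good.

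The pairs with $\ell=0$ correspond to $x_ky_\ell\in\{a^r,b^r\}$, and those with $k=0$ to $x_ky_\ell\in\{c^r,d^r\}$. Summing over all pairs, we obtain
$$
   (\Delta\,W_{j-1})_j=(u-v)\,Q-\kappa u^j(a^r+b^r)+\kappa v^j(c^r+d^r),
$$
where $Q$ has nonnegative coefficients. Substitution in \eqref{eq-trunc} gives
$$
   \Psi_j(a,b)-\Psi_j(c,d)=\Delta\,W_{\ge j}+(u-v)\,Q,
$$
which is \eqref{eq-adm} with $P=W_{\ge j}$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{pr-key}]
The zero polynomial is admissible, so assume $\Phi\ne0$. Let $j\le m/2$ be the smallest index with $w_j>0$. We use downward induction on $j$.

If $j=m/2$, then $\Phi$ is a positive multiple of $(ab)^j$ and is admissible. If $j<m/2$, take $\Psi_j$ and $\kappa$ from Lemma \ref{le-Psi}, and put
$$
   \lambda=\frac{w_j}{1+\kappa\big/\binom mj}\in(0,w_j].
$$
Then $\Phi-\lambda\Psi_j$ has the form \eqref{eq-Phi}, with weights $w_k-\lambda\ge0$ for $j<k<m-j$ and weights zero elsewhere. These weights are again symmetric and increasing towards the middle. Either they all vanish, or their first positive index exceeds $j$. In both cases $\Phi-\lambda\Psi_j$ is admissible, and hence so is $\Phi$.
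\end{proof}

\end{document}
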